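# On the Optimal Convergence Rate of Kernel-Based Sequential Greedy Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy regression over the absolutely convex hull of the sections of a Mercer kernel. Under the usual covering number condition with exponent $p\in(0,2)$, the rate $n^{-2/(2+p)}$ is improved to $n^{-(4-p)/4}$. For Hölder continuous kernels it is improved to $n^{-4/(4+p)}(\log n)^{p/(4+p)}$. No condition is placed on the input distribution. A ridge correction reduces the error due to stopping after $t$ steps from $t^{-1}$ to $t^{-4/p}$. All these orders, including the logarithm, are shown to be optimal. To attain the new rates on the whole hull, an algorithm must in general use the kernel away from the sample.

## 1. Introduction

Sparse kernel expansions are commonly learned either by penalizing their coefficients [1, 2] or by adding one term at a time [3, 4]. Wang, Wei, and Pan [5] analyzed a method of the second kind. For targets in the convex hull of the signed kernel sections, they stated the rate $n^{-2/(2+p)}$, where $p$ is the capacity exponent of the reproducing kernel Hilbert space (RKHS). This is the rate for a whole ball of the RKHS, which is much larger than the hull. The present paper determines the best rate for the hull and the number of greedy steps needed to reach it.

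We first fix the setting. Let $X\subset\mathbb R^d$ be compact, and let $\rho$ be a distribution on $Z=X\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho(x)=E(y\mid x)$. For an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from $\rho$, put

$$\mathcal E(f)=\int_Z(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .$$

Accuracy is measured by $\mathcal R(f)=\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$.

Let $K$ be a Mercer kernel on $X$, that is, a continuous, symmetric, positive semidefinite kernel. Write $\mathcal H_K$ for its RKHS, $K_u=K(u,\cdot)$, and $\kappa^2=\max_xK(x,x)$.

**Definition 1.1.** For $B>0$, the projection of a function $f$ is $\pi_Bf=\max\{-B,\min\{f,B\}\}$. We abbreviate $\pi=\pi_M$.

Applying $\pi$ increases neither $\mathcal E$ nor $\mathcal E_{\mathbf z}$.

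Let $U\subset X$ be a nonempty closed set of candidate centers, and let $\beta>0$. The *sequential greedy algorithm* [4, 5] starts from $f_0=0$ and takes

$$f_k\in\arg\min\big\{\mathcal E_{\mathbf z}(f):\ f=(1-\alpha)f_{k-1}+\alpha bK_u,\ \ 0\le\alpha\le1,\ |b|\le\beta,\ u\in U\big\}.\tag{1.1}$$

The algorithm of [5] is the case $U=\{x_1,\dots,x_n\}$.

We also use a *corrected algorithm*, a form of regularized forward selection [6]. Given a stopping time $t$ and $\lambda>0$, set $g_0=0$ and, for $k=1,\dots,t$,

$$\begin{aligned}
u_k&\in\arg\max_{u\in U}\Big|\sum_{i=1}^n(y_i-g_{k-1}(x_i))K(u,x_i)\Big|,\\
a^k&=\arg\min_{a\in\mathbb R^k}\Big\{\mathcal E_{\mathbf z}\Big(\sum_{j\le k}a_jK_{u_j}\Big)+\lambda t\sum_{j\le k}a_j^2\Big\},\qquad g_k=\sum_{j\le k}a_j^kK_{u_j}.
\end{aligned}\tag{1.2}$$

A center may be selected repeatedly, and ties are broken measurably. Both $f_t$ and $g_t$ have at most $t$ terms.

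## 2. Main Result

Let $CO(U)$ be the closed convex hull of $\{\pm K_u:u\in U\}$ in $\mathcal H_K$. It is compact, and its elements are bounded by $\kappa^2$. Define

$$f^*\in\arg\min_{f\in\beta CO(U)}\mathcal E(f),\qquad D_U(\beta)=\mathcal R(f^*),\qquad D(\beta)=D_X(\beta).$$

The data-free hull of [5] lies in $CO(X)$, so $D(\beta)$ is at most the approximation error used there. As in [5], the error of an estimator $\hat f$ has three sources: the approximation error $D_U(\beta)$, the hypothesis error $\mathcal E_{\mathbf z}(\hat f)-\mathcal E_{\mathbf z}(f^*)$, and the sample error caused by replacing $\mathcal E$ with $\mathcal E_{\mathbf z}$.

The sample error is controlled by covering numbers. For a subset $F$ of a Euclidean space, $\mathcal N(F,\epsilon)$ is the least number of closed balls of radius $\epsilon$ that cover $F$. Vectors of function values at $k$ points are given the inner product $\frac1k\sum_iv_iw_i$. For a function class $\mathcal F$, let $\mathcal N_2(\mathcal F,\epsilon)$ be the supremum of $\mathcal N(\mathcal F|_{\mathbf u},\epsilon)$ over all finite tuples $\mathbf u$.

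**Assumption 2.1.** For some $p\in(0,2)$ and $c_{p,K}>0$, the unit ball $\mathcal B_1$ of $\mathcal H_K$ satisfies $\log\mathcal N_2(\mathcal B_1,\epsilon)\le c_{p,K}\epsilon^{-p}$ for all $\epsilon>0$.

**Assumption 2.2.** For some $L,\zeta>0$, $|K(u,x)-K(u',x)|\le L|u-u'|^\zeta$ for all $u,u',x\in X$.

The first assumption is that of [5]. In the second, $\zeta$ may be arbitrarily small. We treat two cases together:

$$\begin{array}{lll}
\text{Case I:}&\text{Assumption 2.1 holds,}&\psi(v)=(1+v)^{p/4};\\[2pt]
\text{Case II:}&\text{Assumptions 2.1 and 2.2 hold,}&\psi(v)=\big((1+v)\log(e+v)\big)^{p/(4+p)}.
\end{array}$$

In either case put

$$\omega_n(\beta,B)=\frac{B^2}{n}\,\psi\Big(\frac{n\beta^2}{B^2}\Big).$$

Unless stated otherwise, positive constants $C,c$ depend only on $X$, $K$, and the constants in the assumptions.

**Theorem 2.3.** *In Case I or II, let $\beta>0$, $n,t\ge1$, and $0<\delta<1$.*

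*(i) Let $U$ be nonrandom and $\lambda=\omega_n(\beta,M)/\beta^2$. Put $M_\beta=\max\{M,\|f^*\|_{L^\infty(\rho_X)}\}\le\max\{M,\kappa^2\beta\}$. With confidence $1-\delta$,*

$$\mathcal R(\pi g_t)\le4D_U(\beta)+C\Big\{\frac{\beta^2}{t^{4/p}}+\omega_n(\beta,M)+\frac{M_\beta^2}{n}\log\frac2\delta\Big\}.\tag{2.1}$$

*Moreover,*

$$E\,\mathcal R(\pi g_t)\le2D_U(\beta)+C\Big\{\frac{\beta^2}{t^{4/p}}+\omega_n(\beta,M)\Big\}.\tag{2.2}$$

*(ii) For nonrandom $U$, both bounds hold for $\pi f_t$, with $t$ in place of $t^{4/p}$.*

*(iii) Let $U$ depend on the sample in any way, and put $B=M+\kappa^2\beta$. With confidence $1-\delta$,*

$$\mathcal R(\pi f_t)\le D_U(\beta)+\frac{32\kappa^4\beta^2}{t}+C\Big\{\omega_n(\beta,B)+\frac{B^2}n\log\frac1\delta\Big\}.\tag{2.3}$$

For comparison, the bound stated in [5, Theorem 2.4] is, for fixed $M$ and $\delta$,

$$4D(\beta)+O\Big(\frac{\beta^2}{t}+\frac{(n\beta^2)^{p/(2+p)}}{n}+\frac{1+\beta^2}{n}\Big).\tag{2.4}$$

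With $U=X$ and under the same assumption, (2.1) lowers the exponent $p/(2+p)$ to $p/4$ and replaces $t^{-1}$ by $t^{-4/p}$. In Case II the exponent falls to $p/(4+p)$, up to the logarithm.

The choice of $U$ matters, because (2.4) is not valid in general for centers restricted to the sample. Take $X=[0,1]$, $K(x,x')=xx'$, $M=\beta=1$, $y=x$, and the marginal density $4(1-x)^3$. Then $f_\rho=K_1$, and Assumption 2.1 holds for every $p$. With probability at least $1/2$, all $x_i$ are at most $1-(2n)^{-1/4}$. On this event every iterate has the form $bx$ with $|b|\le1-(2n)^{-1/4}$, so its error is at least $(2n)^{-1/2}/15$. This contradicts (2.4) for $t\ge n$ and large $n$. The gap is in [5, Proposition 3.5], whose comparison function need not lie in the hull being searched.

Part (iii) gives a valid bound for the unchanged algorithm of [5], with leading constant one and the improved order in $n$. For example, if $f_\rho=\int g(u)K_u\,d\rho_X(u)$ with $|g|\le\beta$, comparison with $\frac1n\sum_ig(x_i)K_{x_i}$ gives $E\,D_U(\beta)\le\kappa^4\beta^2/n$.

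Substitution in (2.2) gives explicit rates.

**Corollary 2.4.** *Use (1.2) with $U=X$ and $\lambda$ as in Theorem 2.3, and let $M$ be fixed.*

*(i) If $D(\beta)=0$ for a fixed $\beta$, then*

$$E\,\mathcal R(\pi g_t)=\begin{cases}O\big(n^{-(4-p)/4}\big)&\text{in Case I, for }t\ge n^{p(4-p)/16},\\[2pt] O\big(n^{-4/(4+p)}(\log n)^{p/(4+p)}\big)&\text{in Case II, for }t\ge n^{p/(4+p)}.\end{cases}$$

*(ii) Suppose $D(\beta)\le c_\gamma\beta^{-\gamma}$ for all $\beta>0$, where $\gamma>0$. Choose $\beta=\beta_n$, with*

$$\beta_n=n^{(4-p)/(4\gamma+2p)}\ \text{ in Case I},\qquad \beta_n=\big(n^4/\log^pn\big)^{1/(4\gamma+p\gamma+2p)}\ \text{ in Case II}.$$

*Then $E\,\mathcal R(\pi g_t)=O(\beta_n^{-\gamma})$ for $t\ge\beta_n^{p(2+\gamma)/4}$.*

As $p\to0$, the rate exponents in (ii) tend to $1$. The exponent in [5, Corollary 2.5] tends to $0$, and its improvement was proposed there as future work.

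We turn to optimality. Let $\mathcal P(\beta)$ be the set of distributions on $Z$ with $D(\beta)=0$. Call an estimator *Gram-based* if it returns $\sum_i\alpha_iK_{x_i}$, or its projection, where $\alpha$ is a possibly randomized function of $(K(x_i,x_j))_{i,j}$ and $(y_i)_i$. Examples are the algorithm of [5] with ties broken by index, kernel ridge regression, and coefficient regularization, including their cross-validated versions.

**Theorem 2.5.** *For every $p\in(0,2)$ and each of Cases I and II, there are a compact $X\subset[0,1]$ and a Mercer kernel satisfying the assumptions of that case such that the following hold whenever $v=n\beta^2/M^2\ge1$.*

*(i) Every estimator satisfies*
$$\sup_{\rho\in\mathcal P(\beta)}E\,\mathcal R(\hat f)\ge c\min\{M^2,\omega_n(\beta,M)\}.$$
*The supremum may be restricted to distributions with $\|f_\rho\|_\rho^2\le\omega_n(\beta,M)$.*

*(ii) For each $t\ge1$ there is $\rho\in\mathcal P(\beta)$ for which every linear combination of $t$ kernel sections, projected or not, has error at least $c\min\{M^2,\beta^2t^{-4/p}\}$.*

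*(iii) Every Gram-based estimator satisfies*
$$\sup_{\rho\in\mathcal P(\beta)}E\,\mathcal R(\hat f)\ge cM^2\min\{1,v^{p/(2+p)}/n\}.$$

For these kernels, the minimax error of projected $t$-term estimators on $\mathcal P(\beta)$ therefore has the exact order

$$\min\{M^2,\ \beta^2t^{-4/p}+\omega_n(\beta,M)\},$$

jointly in all the parameters, and (1.2) attains it. By (iii), no Gram-based method improves on $n^{-2/(2+p)}$.

The rates of Corollary 2.4(ii) are also optimal, for a suitable $c_\gamma$. Indeed, for $\beta=\beta_n$ the distributions in (i) have $D(\beta')=0$ when $\beta'\ge\beta_n$, and $D(\beta')\le\|f_\rho\|_\rho^2=O(\beta_n^{-\gamma})$ otherwise.

The last result is a converse that applies to every kernel.

**Theorem 2.6.** *Let $K$ be any Mercer kernel and $p\in(0,2)$. If, for some fixed $\beta$ and $M$, the minimax expected error on $\mathcal P(\beta)$ is $O(n^{-4/(4+p)})$, then Assumption 2.1 holds with exponent $p$.*

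Thus, for each Hölder kernel whose admissible capacity exponents have infimum $p_*\in(0,2)$, the minimax rate exponent is exactly $4/(4+p_*)$.

These results relate to earlier work as follows. For general dictionaries, greedy learning has the rate $n^{-1/2}$ up to logarithms [3]; see also [7]. Distribution-free estimates based on the smoothness $K\in C^s$ [1, 2, 8] give the hull an entropy exponent of at best $2d/(d+2s)$. For a Matérn kernel on a cube with $\mathcal H_K=W_2^\tau$, one has $p=d/\tau$ and $s\le2\tau-d$, so these estimates give a rate exponent of at most $1-d/(4\tau)$. Case II gives the larger exponent $4\tau/(4\tau+d)$ for every marginal. The exponent $4/(4+p)$ is known for the smaller class of targets $\int g(u)K_u\,d\rho_X(u)$ with $g$ in a ball of $L^2(\rho_X)$ [9].

The idea of bounding the entropy of a kernel hull through the spectrum goes back to [10]. Greedy rates faster than $t^{-1}$ have been obtained by determinant and entropy arguments in [11–13], and our proof of the hypothesis error adapts that approach. In Case I, combining the entropy bound for the orthogonal greedy algorithm [12] with Proposition 3.3 below would give only $t^{1-4/p}$, with no control of the coefficients.

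Two limitations should be noted. The order $t^{-4/p}$ is proved for (1.2) only. Also, a greedy step with $U=X$ is a global optimization over $X$. In Case II one may instead take a finite set $U$ that approximates every $K_x$ uniformly within $M/(\beta\sqrt n)$. For fixed $d$ and $\zeta$ its size is polynomial in $n\beta^2/M^2$, and $D_U(\beta)\le2D(\beta)+2M^2/n$.

## 3. Proof of Theorem 2.3

We estimate in turn the capacity of the hull, the sample error, and the hypothesis error. The first lemma is a version of classical estimates of Carl and Maurey (see [14]), proved here for completeness.

**Lemma 3.1.** *Let $F$ be a subset of a finite-dimensional Euclidean space, and let $b,\alpha>0$. Suppose that for every $m\ge1$ there is a subspace $W_m$ with $\dim W_m\le2(m-1)$ and $\sup_{f\in F}\operatorname{dist}(f,W_m)\le bm^{-\alpha}$. Then*

$$\log\mathcal N(F,\epsilon)\le C_\alpha(b/\epsilon)^{1/\alpha}.\tag{3.1}$$

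*If in addition $F$ is the absolutely convex hull of $N$ points, then*

$$\log\mathcal N(F,\epsilon)\le C_\alpha\big(b^2\epsilon^{-2}\log(2N)\big)^{1/(2\alpha+1)}.\tag{3.2}$$

*Proof.* Let $P$ be the orthogonal projection onto $W_m$. A ball of radius $2\epsilon$ in $W_m$ is covered by $9^{2(m-1)}$ balls of radius $\epsilon/2$. Refining a $2\epsilon$-cover of $F$ separately in $W_m$ and $W_m^\perp$ gives

$$\log\mathcal N(F,\epsilon)-\log\mathcal N(F,2\epsilon)\le2(m-1)\log9+\log\mathcal N((I-P)F,\epsilon/2).\tag{3.3}$$

For $m=\lceil(2b/\epsilon)^{1/\alpha}\rceil$ the last term vanishes, so the right side is at most $5(2b/\epsilon)^{1/\alpha}$.

For (3.2), write $\sigma=bm^{-\alpha}$. The set $(I-P)F$ is the convex hull of $2N$ points of norm at most $\sigma$. If $\sigma\le\epsilon/2$, the last term of (3.3) is zero. Otherwise, sample $k=\lceil4\sigma^2/\epsilon^2\rceil$ of these points independently according to the weights of a convex combination. Their average has mean squared distance at most $\sigma^2/k\le\epsilon^2/4$ from that combination, and there are at most $(2N)^k$ possible averages. In both situations the last term is at most $8\sigma^2\epsilon^{-2}\log(2N)$. With $w=(b^2\epsilon^{-2}\log(2N))^{1/(2\alpha+1)}$ and $m=\lceil w\rceil$, the right side of (3.3) is at most $13w$.

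Since $W_1=\{0\}$, we have $\mathcal N(F,\epsilon)=1$ for $\epsilon\ge b$. Summing (3.3) over the scales $\epsilon,2\epsilon,4\epsilon,\dots$ proves both bounds. □

For $\mathbf u\in X^k$, let $S_{\mathbf u}:\mathcal H_K\to\mathbb R^k$ be the map $f\mapsto(f(u_i))_i$. With our normalization, $S_{\mathbf u}^*w=\frac1k\sum_iw_iK_{u_i}$, and $S_{\mathbf u}S_{\mathbf u}^*$ is the matrix $\frac1k(K(u_i,u_j))_{i,j}$. Singular values are denoted by $s_1\ge s_2\ge\cdots$.

**Lemma 3.2.** *Assumption 2.1 holds if and only if there is $A>0$ such that*

$$s_j(S_{\mathbf u})\le Aj^{-1/p}\quad\text{for all }\mathbf u\text{ and }j.\tag{3.4}$$

*Proof.* If $s_j=s_j(S_{\mathbf u})>0$, the ellipsoid $S_{\mathbf u}\mathcal B_1$ contains a $j$-dimensional ball of radius $s_j$. Comparing volumes, at least $e^j$ balls of radius $s_j/e$ are needed to cover it. Hence $j\le c_{p,K}(e/s_j)^p$, which is (3.4). Conversely, apply (3.1) with $\alpha=1/p$ and with $W_m$ spanned by the first $m-1$ left singular vectors. □

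The next proposition uses (3.4) twice, once for the centers and once for the evaluation points. Its first step, which passes from eigenvalues to widths through greedy determinants, also appears in [15].

**Proposition 3.3.** *Let $\Phi(w)=w^{2p/(4-p)}$ in Case I and $\Phi(w)=(w^2\log(e+w))^{p/4}$ in Case II. Then*

$$\log\mathcal N_2(CO(X),\epsilon)\le C\,\Phi(1/\epsilon)\qquad\text{for all }\epsilon>0.$$

*Proof.* Put $V_0=\{0\}$. Choose $w_j\in X$ to maximize the $\mathcal H_K$-distance from $K_{w_j}$ to $V_{j-1}$. Call this distance $d_j$, and set $V_j=V_{j-1}+\mathbb RK_{w_j}$. The $d_j$ are nonincreasing, so for $\mathbf w=(w_1,\dots,w_m)$,

$$d_m^{2m}\le\prod_{j\le m}d_j^2=\det\big(K(w_i,w_j)\big)=m^m\prod_{j\le m}s_j(S_{\mathbf w})^2\le(A^2m)^m(m!)^{-2/p}.$$

Since $m!\ge(m/e)^m$, we get $d_m\le Ae^{1/p}m^{1/2-1/p}$.

Now fix any tuple $\mathbf u$. Let $W_m$ be the sum of $S_{\mathbf u}V_{m-1}$ and the span of the first $m-1$ left singular vectors of $S_{\mathbf u}$. Every $f\in CO(X)$ is within $d_m$ of $V_{m-1}$. Therefore

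$$\operatorname{dist}(S_{\mathbf u}f,W_m)\le s_m(S_{\mathbf u})\,d_m\le A^2e^{1/p}m^{-\alpha},\qquad\alpha=\frac2p-\frac12 .$$

As $1/\alpha=2p/(4-p)$, Case I follows from (3.1).

In Case II, there is a set $U_\epsilon\subset X$ of $N\le C(1+1/\epsilon)^{d/\zeta}$ points such that every $K_x$ is uniformly within $\epsilon/2$ of some $K_u$ with $u\in U_\epsilon$. Every element of $CO(X)$ is then uniformly within $\epsilon/2$ of $CO(U_\epsilon)$. Apply (3.2) to $S_{\mathbf u}CO(U_\epsilon)$ at scale $\epsilon/2$, noting that $2\alpha+1=4/p$. □

For the sample error we use the following special case of [16, Theorem 19.3], in which $E_{\mathbf z}$ denotes the sample mean. The classes to which we apply it are separable in the uniform norm, so the relevant suprema are measurable.

**Lemma 3.4.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal G$ be a class of functions on $Z$ with $|G|\le1$ and $EG^2\le EG$ for all $G\in\mathcal G$. Suppose that $\eta\ge c_0/n$ and*

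$$c_0\int_0^{\sqrt r}\sqrt{\log\mathcal N_2(\mathcal G,\epsilon)}\,d\epsilon\le\sqrt n\,r\qquad\text{for all }r\ge\eta/8.$$

*Then, with probability at least $1-60e^{-n\eta/c_0}$, every $G\in\mathcal G$ satisfies $EG\le2E_{\mathbf z}G+\eta$.*

**Proposition 3.5.** *Let $R>0$ and $B\ge M$. With confidence $1-\delta$, the inequality*

$$\mathcal E(\pi_Bf)-\mathcal E(\pi_Bg)\le2\{\mathcal E_{\mathbf z}(\pi_Bf)-\mathcal E_{\mathbf z}(\pi_Bg)\}+C\Big\{\omega_n(R,B)+\frac{B^2}n\log\frac1\delta\Big\}$$

*holds simultaneously for all $f\in R\,CO(X)$ and $g\in R\,CO(X)\cup\{f_\rho\}$ that satisfy*

$$\|\pi_Bf-\pi_Bg\|_\rho^2\le\mathcal E(\pi_Bf)-\mathcal E(\pi_Bg).\tag{3.5}$$

*Proof.* Let $\mathcal G$ consist of the functions

$$G(x,y)=\frac{(\pi_Bf(x)-y)^2-(\pi_Bg(x)-y)^2}{16B^2}$$

associated with these pairs. We have $|G|\le|\pi_Bf-\pi_Bg|/(4B)\le1$, so (3.5) gives $EG^2\le EG$. Also, $G$ is $(4B)^{-1}$-Lipschitz in each of $f(x)$ and $g(x)$. By Proposition 3.3,

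$$\log\mathcal N_2(\mathcal G,\epsilon)\le\log2+C\,\Phi\big(R/(B\epsilon)\big).$$

For $\tau\ge1$ we have $\Phi(\tau w)\le\tau^q\Phi(w)$, with $q=2p/(4-p)$ in Case I and $q=3p/4$ in Case II. Since $q<2$, the integral in Lemma 3.4 is at most

$$C\sqrt r\,\big\{1+\Phi\big(R/(B\sqrt r)\big)\big\}^{1/2}.$$

Put $v=nR^2/B^2$. Direct substitution gives $\Phi(\sqrt{v/\psi(v)})\le2\psi(v)$; in Case II use $\psi\ge1$ and $\log(e+\sqrt v)\le2\log(e+v)$. Hence the integral is at most $C\sqrt{r\psi(v)}$ whenever $nr\ge\psi(v)$. Lemma 3.4 therefore applies with $\eta=C\{\psi(v)+\log(1/\delta)\}/n$ for large enough $C$, and its failure probability is at most $\delta$. Multiplying by $16B^2$ finishes the proof. □

Next we bound the hypothesis error. Inequality (3.6) is the standard estimate from [4]. The proof of (3.7) combines the recursion used in [11–13] with a regularized determinant, as in the elliptical potential argument of online learning.

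**Proposition 3.6.** *For every sample, every $U$, every $\lambda>0$, and every $f\in\beta CO(U)$,*

$$\mathcal E_{\mathbf z}(f_t)-\mathcal E_{\mathbf z}(f)\le16\kappa^4\beta^2/t,\tag{3.6}$$

$$\mathcal E_{\mathbf z}(g_t)+\lambda\|a^t\|_1^2-\mathcal E_{\mathbf z}(f)\le8e^{4/p}\beta^2\max\{\lambda,\,A^4(2/t)^{4/p}\},\tag{3.7}$$

*where $\|a\|_1=\sum_j|a_j|$.*

*Proof.* Write $S=S_{\mathbf x}$ with $\mathbf x=(x_i)_i$, and $\mathbf y=(y_i)_i$.

For (3.6), let $\Delta_k=\mathcal E_{\mathbf z}(f_k)-\mathcal E_{\mathbf z}(f)$. Choose $H\in\{\pm\beta K_u:u\in U\}$ minimizing $\langle Sf_{k-1}-\mathbf y,SH\rangle$. By convexity, $2\langle Sf_{k-1}-\mathbf y,S(H-f_{k-1})\rangle\le-\Delta_{k-1}$. Hence

$$\Delta_k\le(1-\alpha)\Delta_{k-1}+4\alpha^2\kappa^4\beta^2\qquad\text{for all }\alpha\in[0,1].$$

Taking $\alpha=2/(k+1)$, induction gives $\Delta_k\le16\kappa^4\beta^2/(k+1)$.

For (3.7), put $\nu=\lambda t$, $h_j=SK_{u_j}$, and $\Sigma_k=\sum_{j\le k}h_j\otimes h_j$. Let $J_k$ be the minimum value in (1.2), with $J_0=\|\mathbf y\|^2$, and let $r_k=\mathbf y-Sg_k$. The normal equations give

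$$r_k=\nu(\nu I+\Sigma_k)^{-1}\mathbf y,\qquad J_k=\langle r_k,\mathbf y\rangle\ge\|r_k\|^2 .$$

Now let $\Delta_k=J_k-\mathcal E_{\mathbf z}(f)$. From $\|\mathbf y-Sf\|^2\ge2\langle r_{k-1},\mathbf y-Sf\rangle-\|r_{k-1}\|^2$ and the choice of $u_k$,

$$\Delta_{k-1}\le2\langle r_{k-1},Sf\rangle\le2\beta|\langle r_{k-1},h_k\rangle|.\tag{3.8}$$

Set $\nu_0=t\max\{\lambda,A^4(2/t)^{4/p}\}\ge\nu$ and $b_k=\langle h_k,(\nu_0I+\Sigma_{k-1})^{-1}h_k\rangle$. The Sherman–Morrison formula, together with $\nu(\nu I+\Sigma_{k-1})^{-1}\preceq\nu_0(\nu_0I+\Sigma_{k-1})^{-1}$, yields

$$\Delta_{k-1}-\Delta_k=\frac{\langle r_{k-1},h_k\rangle^2}{\nu+\nu\langle h_k,(\nu I+\Sigma_{k-1})^{-1}h_k\rangle}\ge\frac{\langle r_{k-1},h_k\rangle^2}{\nu_0(1+b_k)}.\tag{3.9}$$

For $\mathbf u=(u_1,\dots,u_t)$ we have $\Sigma_t=t(SS_{\mathbf u}^*)(SS_{\mathbf u}^*)^*$, which has rank at most $t$. By (3.4),

$$s_{2j-1}(SS_{\mathbf u}^*)\le s_j(S)s_j(S_{\mathbf u})\le A^2j^{-2/p}.$$

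So the $i$th eigenvalue of $\Sigma_t$ is at most $tA^4(2/i)^{4/p}\le\nu_0(t/i)^{4/p}$. The determinant formula for rank-one updates now gives

$$\prod_{k\le t}(1+b_k)=\det(I+\Sigma_t/\nu_0)\le\prod_{i\le t}2(t/i)^{4/p}\le(2e^{4/p})^t.\tag{3.10}$$

The left side of (3.7) is at most $\Delta_t$, because $\|a^t\|_1^2\le t\sum_j(a^t_j)^2$. We may therefore assume $\Delta_t>0$, in which case $\Delta_0\ge\dots\ge\Delta_t>0$. By (3.8) and (3.9),

$$\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\ge\frac{\Delta_{k-1}-\Delta_k}{\Delta_{k-1}^2}\ge\frac1{4\beta^2\nu_0(1+b_k)}.$$

Sum over $k$, and use the arithmetic–geometric mean inequality with (3.10). This gives $1/\Delta_t\ge t/(8e^{4/p}\beta^2\nu_0)$, which proves (3.7). □

*Proof of Theorem 2.3.* Write $\omega=\omega_n(\beta,M)\ge M^2/n$. For $\tau\ge1$ we have $\psi(\tau^2v)\le2\tau\psi(v)$. In Case II this follows from $\log(e+\tau^2v)\le2\tau\log(e+v)$ and $p/(4+p)<1/3$.

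Apply Proposition 3.5 with $B=M$ and $g=f_\rho$, for which (3.5) is an equality. Use the radii $2^j\beta$ and failure probabilities $2^{-j-1}\delta$, for $j\ge0$. Given $\tau\ge0$, the least $j\ge0$ with $2^j\ge\tau$ satisfies $2^j\le1+2\tau$. Thus, with confidence $1-\delta$, for all $\tau\ge0$ and $f\in\tau\beta CO(X)$,

$$\mathcal R(\pi f)\le2\{\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)\}+C_1(1+\tau)\omega+\frac{C_1M^2}n\log\frac1\delta.\tag{3.11}$$

For (i), take $f=g_t$ and $\tau=\|a^t\|_1/\beta$, and put $T=\mathcal E_{\mathbf z}(f^*)-\mathcal E_{\mathbf z}(f_\rho)$. Since $\lambda\beta^2=\omega$, (3.7) gives

$$\mathcal E_{\mathbf z}(g_t)-\mathcal E_{\mathbf z}(f_\rho)\le T-\tau^2\omega+C(\omega+\beta^2t^{-4/p}).$$

Insert this in (3.11) and use $C_1\tau-2\tau^2\le C_1^2/8$. With confidence $1-\delta$,

$$\mathcal R(\pi g_t)-2T\le C(\omega+\beta^2t^{-4/p})+\frac{C_1M^2}n\log\frac1\delta.\tag{3.12}$$

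Because $U$ is nonrandom, $ET=D_U(\beta)$. Integrating the tail bound (3.12) proves (2.2).

Furthermore, $T$ is the sample mean of $\xi=(f^*(x)-y)^2-(f_\rho(x)-y)^2$. We have $|\xi|\le4M_\beta^2$ almost surely and $E\xi^2\le16M_\beta^2D_U(\beta)$. By Bernstein's inequality, $T\le2D_U(\beta)+CM_\beta^2n^{-1}\log(1/\delta)$ with confidence $1-\delta$. Combining this with (3.12), each at level $\delta/2$, proves (2.1).

Part (ii) follows in the same way, with $f=f_t$, $\tau=1$, and (3.6).

For (iii), note that $\pi_B$ is the identity on $\beta CO(X)$. Whatever $U$ is, $f^*$ is an $L^2(\rho_X)$-projection of $f_\rho$ onto the convex set $\beta CO(U)$, which contains $f_t$. Hence the pair $(f_t,f^*)$ satisfies (3.5). Proposition 3.5 with $R=\beta$ is uniform over such pairs, and together with (3.6) it bounds $\mathcal E(f_t)-\mathcal E(f^*)$. Since $\mathcal R(\pi f_t)\le D_U(\beta)+\mathcal E(f_t)-\mathcal E(f^*)$, we obtain (2.3). □

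## 4. Proofs of Theorems 2.5 and 2.6

The statistical lower bounds use Assouad's method [17] in the following form.

**Lemma 4.1.** *Let $\mu$ be a probability measure on a finite set, and let $\varphi_1,\dots,\varphi_m$ be orthonormal in $L^2(\mu)$. Suppose that $0<\theta\le M/(4\sqrt n)$ and that $F_\sigma=\theta\sum_j\sigma_j\varphi_j$ satisfies $|F_\sigma|\le M/2$ for all $\sigma\in\{\pm1\}^m$. Observe $n$ independent pairs $(x,y)$ with $x\sim\mu$, $y\in\{\pm M\}$, and $E(y\mid x)=F_\sigma(x)$. Then every estimator satisfies*

$$\max_\sigma E\|\hat F-F_\sigma\|_{L^2(\mu)}^2\ge m\theta^2/4.$$

*Proof.* The probability that $y=M$ given $x$ lies in $[1/4,3/4]$. It changes by $\theta|\varphi_j(x)|/M$ when $\sigma_j$ is flipped. The Kullback–Leibler divergence between Bernoulli laws with parameters $a,b$ is at most $(a-b)^2/(b(1-b))$. So the two sample laws have divergence at most $16n\theta^2/(3M^2)\le1/3$, and by Pinsker's inequality their total variation distance is below $1/2$.

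Consequently, for uniformly random $\sigma$, the sign of $\langle\hat F,\varphi_j\rangle$ differs from $\sigma_j$ with probability at least $1/4$. Each such error contributes at least $\theta^2$ to the squared distance. □

*Proof of Theorem 2.5.* Let $e_j,e_j'$ $(j\ge1)$ together form an orthonormal system in a Hilbert space, and let $m$ range over $1,2,4,\dots$. In Case I put $k(m)=m$. In Case II let $k(m)$ be the largest power of two not exceeding $\log_2(2m)$. Split $\{1,\dots,m\}$ into blocks of length $k=k(m)$. Let $Q_m$ consist of the following unit vectors:

- (a) $e_1,\dots,e_m$;
- (b) $k^{-1/2}\sum_{j\in I}\sigma_je_j$, for every block $I$ and every choice of signs;
- (c) $e_j'$, for $m/2<j\le m$;
- (d) $\pm q_{m,1},\dots,\pm q_{m,m}$, where $(q_{m,j})_j$ is an orthonormal basis of $\operatorname{span}(e_1,\dots,e_m)$ with $\langle q_{m,j},e_1\rangle=m^{-1/2}$ for all $j$.

Put $\ell_m=m^{1/2-1/p}$. List the vectors of the sets $\ell_mQ_m$, in order of increasing $m$, as $w_1,w_2,\dots$. Define

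$$X=\{0\}\cup\{1/i:i\ge1\},\qquad\phi(0)=0,\quad\phi(1/i)=w_i,\qquad K(x,x')=\langle\phi(x),\phi(x')\rangle.$$

Since $\ell_m\to0$, this is a Mercer kernel.

To check Assumption 2.1, note that $S_{\mathbf u}$ has the same singular values as the map $w\mapsto(\langle w,\phi(u_i)\rangle)_i$. For any integer $j\ge1$, each $\phi(x)$ either lies in $E_j=\operatorname{span}\{e_i,e_i':i<j\}$ or has norm at most $j^{1/2-1/p}$. The restriction of this map to $E_j^\perp$ therefore has Hilbert–Schmidt norm at most $j^{1/2-1/p}$, and its $j$th singular value is at most $j^{-1/p}$. As $\dim E_j=2j-2$, we get $s_{3j-2}(S_{\mathbf u})\le j^{-1/p}$, and Lemma 3.2 applies.

In Case II we have $|Q_m|\le6m^2$, so a vector $w_i$ of level $m$ has index $i\le8m^2$. Hence $\|w_i\|\le Ci^{-2\zeta}$ with $\zeta=(1/p-1/2)/4$. If $x=1/i>x'$, then $x-x'\ge1/(2i^2)$, so

$$\|\phi(x)-\phi(x')\|\le2\|w_i\|\le C|x-x'|^\zeta.$$

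This verifies Assumption 2.2. In the rest of the proof, $\theta=M/(4\sqrt n)$.

(i) Let $m$ be the largest power of two such that

$$m\le\min\{n,\psi(v)\}\quad\text{and}\quad m^{1+4/p}\le v\,k(m).\tag{4.1}$$

The value $m=1$ qualifies. We claim that $m\ge c\min\{n,\psi(v)\}$. This is clear if $2m$ violates the first condition. Otherwise $(2m)^{1+4/p}>v\,k(2m)$. In Case I this says $2m>v^{p/4}$. In Case II it first gives $2m>v^{p/(4+p)}$, hence $k(2m)\ge\frac12\log_2(4m)\ge c\log(e+v)$, and then $m\ge c\psi(v)$.

Let $\mu$ be uniform on points $\xi_1,\dots,\xi_m$ with $\phi(\xi_j)=\ell_me_j$, and put $\varphi_j=\sqrt m\,1_{\{\xi_j\}}$. Given $\sigma$, average the $m/k$ sections of type (b) that carry the signs $\sigma$. The result is an element of $CO(X)$ whose value at $\xi_j$ is

$$\frac km\cdot\frac{\ell_m^2\sigma_j}{\sqrt k}=\sigma_j\sqrt k\,m^{-2/p}.$$

By (4.1), $\theta\sqrt m\le\min\{M/4,\ \beta\sqrt k\,m^{-2/p}\}$. So Lemma 4.1 applies, and its distributions belong to $\mathcal P(\beta)$. It gives the lower bound $M^2m/(64n)$. Also $\|F_\sigma\|_{L^2(\mu)}^2=m\theta^2\le\omega_n(\beta,M)$.

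(ii) Choose the power of two $m$ with $4t\le m<8t$. Let $\rho_X$ be uniform on the $m/2$ points of type (c) at level $m$. The average of their sections equals $2m^{-2/p}$ at each of them. Thus $y\equiv\min\{M,2\beta m^{-2/p}\}$ defines a distribution in $\mathcal P(\beta)$.

Every kernel section is nonzero at no more than one of these points. A combination of $t$ sections therefore vanishes on at least half of them, and so does its projection. The error is at least $\frac12\min\{M^2,4\beta^2(8t)^{-4/p}\}$.

(iii) Let $m$ be the largest power of two not exceeding $\min\{n,v^{p/(2+p)}\}$. Choose points $\xi_j^{\pm}$ and $u$ with $\phi(\xi_j^\pm)=\pm\ell_mq_{m,j}$ and $\phi(u)=e_1$. Then $K_u(\xi_j^\pm)=\pm m^{-1/p}$.

Given $\sigma$, draw $J$ uniformly from $\{1,\dots,m\}$, set $x=\xi_J^{\sigma_J}$, and draw $y\in\{\pm M\}$ with mean $\theta\sqrt m\,\sigma_J$. The regression function is $\theta m^{1/2+1/p}K_u$, and $\theta m^{1/2+1/p}\le\beta$. So this distribution lies in $\mathcal P(\beta)$.

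The Gram matrix has entries $\ell_m^21_{\{J_i=J_l\}}$, and the value of $\sum_i\alpha_iK_{x_i}$ at $\xi_j^{\sigma_j}$ is $\ell_m^2\sum_{i:J_i=j}\alpha_i$. Neither formula involves $\sigma$. A Gram-based estimator therefore induces an estimator of $j\mapsto\theta\sqrt m\,\sigma_j$ from the data $(J_i,y_i)_i$ alone, with the same error. Lemma 4.1, applied on $\{1,\dots,m\}$, gives the lower bound $M^2m/(64n)$. □

*Proof of Theorem 2.6.* We use targets in the range of the integral operator, as in the lower bounds of [9]. Suppose the minimax error is at most $C_0n^{-4/(4+p)}$ for all $n$. Decreasing $\beta$ if necessary, assume $\kappa^2\beta\le M/2$.

Fix $\mathbf u$ and $m$, write $s_j=s_j(S_{\mathbf u})$, and suppose $s_m>0$. Let $\mu$ be the empirical measure of $\mathbf u$. The first $m$ left singular vectors $\varphi_j$ lie in the range of $S_{\mathbf u}$, so they define orthonormal functions in $L^2(\mu)$.

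For every $w$ we have $S_{\mathbf u}^*w\in\|w\|\,CO(X)$. Hence $F_\sigma=\theta\sum_j\sigma_j\varphi_j$ is the restriction of

$$S_{\mathbf u}^*\Big(\theta\sum_{j\le m}\sigma_js_j^{-2}\varphi_j\Big)\in\theta\sqrt m\,s_m^{-2}\,CO(X).$$

Take $\theta^2=\min\{\beta^2s_m^4/m,\ M^2/(16n)\}$. These functions then lie in $\beta CO(X)$ and are bounded by $M/2$. Lemma 4.1 gives

$$\min\{\beta^2s_m^4,\ M^2m/(16n)\}\le4C_0n^{-4/(4+p)}\qquad\text{for all }n\ge1.$$

Choose $n=\lfloor(M^2m/(128C_0))^{(4+p)/p}\rfloor$, which is positive once $m$ exceeds a threshold independent of $\mathbf u$. The second entry of the minimum is then larger than the right side. Therefore $s_m^4\le C'm^{-4/p}$, with $C'$ independent of $\mathbf u$ and $m$. For the finitely many smaller $m$, use $s_m\le\kappa$. This proves (3.4), and Lemma 3.2 completes the proof. □
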